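\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\dfn}{\triangleq}
\newcommand{\off}{\mathrm{off}}
\newcommand{\lamq}{\lambda_{\mathrm q}}
\newcommand{\lams}{\lambda_{\mathrm s}}
\newcommand{\lame}{\lambda_{\mathrm e}}
\newcommand{\kas}{\kappa_{\mathrm s}}
\newcommand{\kae}{\kappa_{\mathrm e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

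\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Componentwise Bounds for Switching Linear Systems:\\
A Converse Comparison Theorem and the Gap to Quadratic Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The componentwise method bounds the state of a switching linear system by means of one Hurwitz Metzler matrix that dominates every mode after a common complex change of coordinates. The systems to which it applies are known to have a common quadratic Lyapunov function. We determine how much more restrictive the method is in the worst case, and what redundant coordinates can recover. Consider the systems with $N$ modes in dimension $n$ whose matrices are within distance $r$ of $-I$ in the spectral norm. All of them are quadratically stable if $r<1$. We prove that the supremal $r$ for which the method applies to all of them is of order $(n\min\{n,\log N\})^{-1/2}$ if $N\ge3$, and equals $n^{-1/2+o(1)}$ if $N=2$. We then allow nonminimal realizations of any finite order and prove a converse theorem: a Hurwitz comparison matrix exists if and only if a projective tensor norm of the transition matrices tends to zero. This norm is also the infimum of the bounds on the transition matrices that such realizations provide. With redundant coordinates, the supremal radius is of order $\min\{n,N\}^{-1/2}$. Finally, we exhibit a quadratically stable system with two modes and four states that has no Hurwitz comparison matrix of any order.
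\end{abstract}

\section{Introduction}

A switching linear system moves among finitely many linear modes in an order that is not known in advance. When such a system is persistently perturbed, one wants bounds on its transient and ultimate behaviour that hold for all switching signals. The usual tool is a common quadratic Lyapunov function (CQLF). Its limitations are well understood. Whether a CQLF exists is a convex feasibility problem, and in discrete time the growth factor that a CQLF can certify exceeds the true one by at most $\sqrt{\min\{n,N\}}$, where $n$ is the dimension and $N$ the number of modes \cite{AS,BNT}.

The componentwise method of Kofman, Haimovich and Seron \cite{KHS,HS10,HS} proceeds differently. One changes coordinates by a complex matrix $V$, replaces the off-diagonal entries of each mode by their moduli and the diagonal entries by their real parts, and takes the entrywise maximum over the modes. If the resulting matrix is Hurwitz, it yields a separate bound for each coordinate. It also accommodates perturbations that depend on a delayed state. Everything therefore depends on the existence of $V$, which in practice is sought by nonconvex optimization.

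A suitable $V$ exists if the modes are Hurwitz and simultaneously triangularizable, as in the Lie-algebraic criterion of \cite{LHM}, or sufficiently close to such a family \cite{HS10}. Haimovich and Seron \cite{HS} asked how the class of systems admitting $V$ is related to the class admitting a CQLF. They proved that the first is contained in the second, as had been stated in \cite{MMK}. Their evidence for strictness was an example in which repeated numerical searches found no $V$. In another example, the method succeeded almost up to the boundary of quadratic stability. To our knowledge, the size of the gap has not been determined. Nor has it been determined whether the gap is due to the use of exactly $n$ coordinates or to componentwise comparison itself.

We make three contributions. The first is the worst-case order of the gap. The method loses a factor of order $\sqrt{n\min\{n,\log N\}}$ for $N\ge3$, and a factor $n^{1/2-o(1)}$ for $N=2$. The difficulty lies in the lower bounds, because $V$ ranges over a noncompact group and may be arbitrarily ill conditioned. The second contribution is a converse comparison theorem for realizations of arbitrary finite order. It characterizes the systems that have a Hurwitz comparison matrix, and it identifies the infimum of the resulting bounds. The third is to show that with such realizations the worst-case loss is of order $\sqrt{\min\{n,N\}}$. Thus, for a fixed number of modes, the growth of the loss with the dimension is due entirely to the restriction to $n$ coordinates. The loss never disappears altogether, and we obtain a proof that the inclusion in \cite{HS} is strict.

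Several ideas come from earlier work. The realizations we use are the expansions of the inclusion principle \cite{ISW}, taken simultaneously for all modes. The lower bound for changes of coordinates combines a dimension count, as in Valiant's treatment of matrix rigidity \cite{Val}, with a volume estimate for neighbourhoods of varieties of the kind used by Demmel \cite{Dem}. A related exact problem, that of reaching a common sign pattern by a unitary transformation, is studied in \cite{BB}. The closest analogue of our converse theorem is due to Shalit and Shamovich \cite{SS}. They characterize simultaneous similarity to a point of an operator-space ball, and hence discrete-time quadratic stability, by the growth of Haagerup tensor norms. The norm that governs componentwise comparison turns out to be the projective norm of Varopoulos' tensor algebras \cite{Var}.

Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:ex} contains an example, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

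\textbf{Notation.} We write $\Ind=\{1,\dots,N\}$ and $\mathbf i=\sqrt{-1}$. For a matrix $M$, the transpose is $M'$, the conjugate transpose $M^*$, the spectral radius $\rho(M)$ and the spectral abscissa $\ab(M)$. The symbols $|\cdot|$, $\preceq$, $\max$, $\sup$ and $\limsup$ act entrywise. Between Hermitian matrices, $<$ and $\le$ refer to definiteness. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm of a matrix or tuple by $\|\cdot\|_F$. We put $\|M\|_\off=\sum_{a\ne b}|M_{ab}|$. The vector $\mathbf 1$ and the matrix $\J$ have all entries equal to one. Operations on a tuple, such as $V^{-1}\cA V$ or $\cA+\mu I$, apply to each member.

\section{Problem Formulation}\label{sec:prob}

\subsection{Problem statement}

Let $\cA=(A_1,\dots,A_N)$ be a tuple of real $n\times n$ matrices, and consider
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+u(t),
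\end{equation}
where $\sigma$ is an arbitrary piecewise constant signal with values in $\Ind$. For a complex square matrix $B$, let $\Met(B)$ have diagonal entries $\operatorname{Re}B_{aa}$ and off-diagonal entries $|B_{ab}|$. The \emph{comparison matrix} of a tuple $\cB$ is
\[
\Lambda(\cB)\dfn\max_{i\in\Ind}\Met(B_i).
\]
It is Metzler, that is, its off-diagonal entries are nonnegative.

\begin{defn}[Expansion]
An \emph{expansion} of $\cA$ of order $m$ is a triple $(C,\cB,D)$, with $C\in\C^{n\times m}$, $B_i\in\C^{m\times m}$ and $D\in\C^{m\times n}$, such that $CD=I$ and
\[
CB_{i_k}\cdots B_{i_1}D=A_{i_k}\cdots A_{i_1}\qquad\text{for all }k\ge1\text{ and }i_1,\dots,i_k\in\Ind .
\]
Its \emph{kernel} is $K(t)\dfn|C|e^{\Lambda(\cB)t}|D|$. The expansion is \emph{Hurwitz} if $\Lambda(\cB)$ is Hurwitz.
\end{defn}

The expansions of order $n$ are the changes of coordinates $(V,V^{-1}\cA V,V^{-1})$. More generally, if $CD=I$ and $DA_i=B_iD$ for all $i$, then $(C,\cB,D)$ is an expansion. For any expansion, the solution of $\dot z=B_\sigma z+Du$ with $z(0)=Dx(0)$ satisfies $x=Cz$. Hence Lemma~\ref{lem:met}(a) below gives
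\begin{equation}\label{eq:bound}
|x(t)|\preceq K(t)|x(0)|+\int_0^tK(t-s)|u(s)|\,ds .
\end{equation}

We compare the growth rates certified by quadratic functions, by similarities and by expansions:
\begin{align*}
\lamq(\cA)&\dfn\inf\{\mu:\ A_i'P+PA_i\le2\mu P\text{ for some }P>0\text{ and all }i\},\\
\lams(\cA)&\dfn\inf\{\ab(\Lambda(V^{-1}\cA V)):\ V\in\C^{n\times n}\text{ invertible}\},\\
\lame(\cA)&\dfn\inf\{\ab(\Lambda(\cB)):\ (C,\cB,D)\text{ an expansion of }\cA\}.
\end{align*}
A CQLF exists exactly when $\lamq<0$, and the matrix $V$ required in \cite{HS} exists exactly when $\lams<0$. We wish to characterize $\lame$ and to estimate
\[
\kas(n,N)\dfn\sup_{\cE}\lams(\cE),\qquad \kae(n,N)\dfn\sup_{\cE}\lame(\cE),
\]
where $\cE$ ranges over the $N$-tuples of real $n\times n$ matrices with $\|E_i\|\le1$.

\begin{rem}\label{rem:rad}
Each rate satisfies $\lambda(r\cE+\mu I)=r\lambda(\cE)+\mu$ for $r>0$ and $\mu\in\R$. Hence $1/\kas$ is the supremum of the radii $r$ such that $V$ exists for every system with $\max_i\|A_i+I\|\le r$. The corresponding radius is $1/\kae$ for Hurwitz expansions and $1$ for CQLFs.
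\end{rem}

\subsection{Definitions and properties}

\begin{lem}\label{lem:met}
Let $\Lambda$ be Metzler.
\begin{enumerate}[(a)]
\item If $\Met(B)\preceq\Lambda$, then $|e^{Bt}|\preceq e^{\Lambda t}$ for $t\ge0$, and $\ab(B)\le\ab(\Lambda)$.
\item If $\ab(\Lambda)<\mu$, there is a diagonal $S>0$ such that $\tilde\Lambda=S^{-1}\Lambda S$ satisfies $\tilde\Lambda+\tilde\Lambda'<2\mu I$.
\end{enumerate}
\end{lem}

Part (a) follows from $|I+hB|\preceq I+h\Lambda+O(h^2)\J$ by taking powers and letting $h\to0$. Part (b) is the diagonal stability of Hurwitz Metzler matrices \cite[Ch.~6]{BP}.

The \emph{projective norm} $\|f\|_\pi$ of a function $f:\Ind^k\to\C$ is the least value of $\sum_\nu|c_\nu|$ over the finite decompositions
\begin{equation}\label{eq:dec}
f(i_1,\dots,i_k)=\sum_\nu c_\nu f_{\nu1}(i_1)\cdots f_{\nu k}(i_k),\qquad |f_{\nu j}|\le1 .
\end{equation}
If $F$ is matrix valued, $[F]_\pi$ is the matrix of the projective norms of its entries.

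\begin{defn}[Envelope]
For $\bh=(h_1,\dots,h_k)\succ0$, let $\Phi_\bh(i_1,\dots,i_k)\dfn e^{h_kA_{i_k}}\cdots e^{h_1A_{i_1}}$. The \emph{envelope} of $\cA$ is defined by $G(0)=I$ and
\[
G(t)\dfn\sup\{[\Phi_\bh]_\pi:\ k\ge1,\ h_1+\dots+h_k=t\},\qquad t>0.
\]
\end{defn}

The envelope has a dual description. Call an array $c:\Ind^k\to\C$ \emph{admissible} if
\[
\Big|\sum_{i_1,\dots,i_k}c(i_1,\dots,i_k)f_1(i_1)\cdots f_k(i_k)\Big|\le1\qquad\text{whenever }|f_j|\le1\text{ for all }j.
\]
Let $\cS_t$ be the set of matrices $\sum_wc(w)\Phi_\bh(w)$ with $c$ admissible and $h_1+\dots+h_k=t$. The admissible arrays form the dual unit ball of $\|\cdot\|_\pi$, so
\begin{equation}\label{eq:dual}
G(t)=\sup\{|X|:\ X\in\cS_t\}.
\end{equation}
The set $\cS_t$ contains every transition matrix of \eqref{eq:sys} over an interval of length $t$. We also use $\lame$, $G$ and $\cS_t$ for complex tuples, with the same definitions.

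\section{Main Results}\label{sec:main}

Section~\ref{sec:prev} recalls the known relationship with quadratic stability, and Section~\ref{sec:sim} quantifies it. Section~\ref{sec:conv} gives the converse theorem. Section~\ref{sec:exp} determines the worst-case loss that remains when expansions are allowed.

\subsection{Previous results}\label{sec:prev}

\begin{theorem}[Theorem 2 of \cite{HS}]\label{thm:old}
If $\Lambda(V^{-1}\cA V)$ is Hurwitz for some invertible $V\in\C^{n\times n}$, then $\cA$ has a CQLF.
\end{theorem}

The argument carries over to expansions (Lemma~\ref{lem:q} in the appendix), so that
\[
\lamq(\cA)\le\lame(\cA)\le\lams(\cA).
\]

\subsection{Relationship to CQLF: changes of coordinates}\label{sec:sim}

\begin{theorem}\label{thm:sim}
There is an absolute constant $c>0$ such that the following hold for all $n\ge2$.
\begin{enumerate}[(a)]
\item Three or more modes. If $N\ge3$, then
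\[
c\sqrt{n\min\{n,\log N\}}\le\kas(n,N)\le c^{-1}\sqrt{n\min\{n,\log N\}} .
\]
\item Two modes. $\sqrt n\,\exp(-c^{-1}\sqrt{\log n})\le\kas(n,2)\le c^{-1}\sqrt n$.
\item Mode-dependent comparison. There are $E_1,E_2,E_3\in\R^{n\times n}$ with $\|E_i\|\le1$ such that, for every invertible $V\in\C^{n\times n}$,
\[
\ab\Big(\frac13\sum_{i=1}^3\Met(V^{-1}E_iV)\Big)\ge c\sqrt n .
\]
\end{enumerate}
\end{theorem}

In high dimension, therefore, the method can fail for two modes that are both very close to $-I$. Part (c) shows that the entrywise maximum is not the cause. One might keep the matrices $M_i=\Met(V^{-1}A_iV)$ separate and study the positive switching system $\dot z=M_\sigma z$. For $A_i=-I+rE_i$ with $r>1/(c\sqrt n)$, that system is unstable under fast switching, whatever $V$ is.

The lower bounds rest on the following property of random matrices.

\begin{theorem}\label{thm:rig}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $p\in\{2,3\}$, and let $X_1,\dots,X_p\in\R^{n\times n}$ have independent standard Gaussian entries. Put $\eta_3=c$ and $\eta_2=\exp(-c^{-1}\sqrt{\log n})$. Then, with probability at least $1-3e^{-n^2}$,
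\[
\sum_{l=1}^p\|V^{-1}X_lV\|_\off\ge\eta_p\,n^2\qquad\text{for every invertible }V\in\C^{n\times n}.
\]
\end{theorem}

A single Gaussian matrix can almost surely be diagonalized. For three matrices, the best $V$ improves on $V=I$ only by a constant factor. No bound on the condition number of $V$ is assumed.

\subsection{A converse comparison theorem}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let $\cA$ be a finite tuple of real or complex $n\times n$ matrices, with envelope $G$.
\begin{enumerate}[(a)]
\item Characterization. We have
\[
\lame(\cA)=\lim_{t\to\infty}\frac{\log\|G(t)\|}{t}=\sup_{t>0}\ \sup_{X\in\cS_t}\frac{\log\rho(X)}{t}.
\]
A Hurwitz expansion exists if and only if $G(t)\to0$ as $t\to\infty$.
\item Least kernel. The kernel of every expansion satisfies $K(t)\succeq G(t)$ for all $t\ge0$. Conversely, for every $\mu>\lame(\cA)$ and $\epsilon>0$, there is an expansion with $\ab(\Lambda(\cB))<\mu$ and
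\[
K(t)\preceq G(t)+\epsilon e^{\mu t}\J\qquad\text{for all }t\ge0 .
\]
\item Finite horizon. Let $G_V$ be the envelope of $V^{-1}\cA V$, where $V\in\C^{n\times n}$ is invertible. For every $T>0$,
\[
\lame(\cA)\le\inf_V\frac{\log\rho(G_V(T))}{T}\le\lame(\cA)+\frac{\log n}{T}.
\]
\end{enumerate}
\end{theorem}

Part (a) explains what componentwise comparison demands beyond stability. Stability under arbitrary switching is the uniform decay of the transition matrices. A Hurwitz comparison matrix of some order exists precisely when all their admissible linear combinations decay uniformly as well.

Part (b) shows that a single expansion is nearly optimal for all entries and all times. If the order is unrestricted, no component of the bound \eqref{eq:bound} has to be traded against another. Part (c) says that the supremum over all times in (a) is determined, within $(\log n)/T$, by the dynamics on $[0,T]$.

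We next consider the affine delayed perturbation bound studied in \cite{HS},
\begin{equation}\label{eq:pert}
|u(t)|\preceq\bar F\max_{t-\bar\tau\le s\le t}|x(s)|+\bar w,
\end{equation}
where $\bar F\succeq0$, $\bar w\succeq0$, $0\le\bar\tau<\infty$, and the initial history is continuous.

\begin{cor}[Ultimate bounds]\label{cor:ub}
Suppose that $\lame(\cA)<0$, and let $\Gamma\dfn\int_0^\infty G(t)\,dt$. An expansion for which $\Lambda(\cB)+|D|\bar F|C|$ is Hurwitz exists if and only if $\rho(\Gamma\bar F)<1$. In that case, every solution of \eqref{eq:sys} subject to \eqref{eq:pert} satisfies
\begin{equation}\label{eq:ub}
\limsup_{t\to\infty}|x(t)|\preceq(I-\Gamma\bar F)^{-1}\Gamma\bar w .
\end{equation}
The right-hand side is the infimum, over these expansions, of the same expression with $\int_0^\infty K(t)\,dt$ in place of $\Gamma$.
\end{cor}

\begin{rem}
The optimality in Theorem~\ref{thm:conv}(b) and Corollary~\ref{cor:ub} is among bounds derived from \eqref{eq:bound}. We do not claim that trajectories attain these bounds.
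\end{rem}

\subsection{Relationship to CQLF: expansions}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Let $n,N\ge2$.
\begin{enumerate}[(a)]
\item Worst-case loss. For an absolute constant $c>0$,
\[
c\sqrt{\min\{n,N\}}\le\kae(n,N)\le\sqrt{\min\{3n,N\}} .
\]
\item Explicit expansions. If $\|E_i\|\le1$ for all $i$, then for each $k\ge1$ the tuple $\cE$ has an expansion of order $n(1+N+\dots+N^{k-1})$ with $\ab(\Lambda(\cB))\le\sqrt N\,n^{1/(2k)}$.
\item A convex sufficient condition. The tuple $\cA$ has a Hurwitz expansion if, for some $A_0\in\R^{n\times n}$, $\alpha>0$ and real $P>0$,
\begin{equation}\label{eq:lmi}
A_0'P+PA_0+\alpha P+\alpha^{-1}\sum_{i\in\Ind}(A_i-A_0)'P(A_i-A_0)<0 .
\end{equation}
\end{enumerate}
\end{theorem}

Taking $k=\lceil\log_2n\rceil$ in (b) gives a loss of at most $\sqrt{2N}$ with order at most $Nn^{1+\log_2N}$. For two modes, $2n^2$ coordinates thus reduce the loss from $n^{1/2-o(1)}$ to at most $2$. For fixed $A_0$ and $\alpha$, condition \eqref{eq:lmi} is a linear matrix inequality. It is a form of the linear bound used in robust analysis to certify quadratic stability \cite{BH}. Our proof turns any solution into a Hurwitz expansion without a search over coordinates.

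\begin{rem}
The upper bounds in Theorems~\ref{thm:sim} and~\ref{thm:exp}(a)--(b) are proved for $\rho(\max_i|B_i|)$, which is at least $\ab(\Lambda(\cB))$. The same two-sided estimates therefore hold for the discrete-time version of the method.
\end{rem}

The last result shows that some loss is unavoidable for every noncommuting family of rotations.

\begin{theorem}\label{thm:skew}
Let $\Omega=(\Omega_1,\dots,\Omega_N)$ consist of real skew-symmetric matrices, so that $\lamq(\Omega)=0$. If the $\Omega_i$ commute, then $\lams(\Omega)=0$. Otherwise $\lame(\Omega)>0$.
\end{theorem}

In the second case, the modes $\Omega_i-\epsilon I$ with $0<\epsilon\le\lame(\Omega)$ share the Lyapunov function $x'x$ but have no Hurwitz expansion. The solvability criterion of \cite{LHM} was extended in \cite{AL} to allow a compact semisimple part. Theorem~\ref{thm:skew} shows that the componentwise method admits no such extension.

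\section{Example}\label{sec:ex}

Let $A_i=\Omega_i-\frac14I$, where
\[
\Omega_1=\begin{bmatrix}0&-1&-1&-1\\1&0&-1&1\\1&1&0&-1\\1&-1&1&0\end{bmatrix},\qquad
\Omega_2=\begin{bmatrix}0&-1&1&1\\1&0&1&-1\\-1&-1&0&-1\\-1&1&1&0\end{bmatrix}.
\]
Every unperturbed trajectory satisfies $\|x(t)\|=e^{-t/4}\|x(0)\|$. We show that no Hurwitz expansion exists.

The matrices $\Omega_1$ and $\Omega_2$ represent left multiplication by the quaternions with coordinates $(0,1,1,1)$ and $(0,1,-1,-1)$. Since $\Omega_i^2=-3I$, we have $e^{h\Omega_i}=(I+\Omega_i)/2$ for $h=\pi/(3\sqrt3)$. The four products $e^{h\Omega_i}e^{h\Omega_j}$, denoted $\Phi_1,\dots,\Phi_4$, represent left multiplication by
\[
\tfrac12(-1,1,1,1),\quad\tfrac12(1,1,1,-1),\quad\tfrac12(1,1,-1,1),\quad\tfrac12(-1,1,-1,-1).
\]
These quaternions are orthonormal, so $\|\sum_jz_j\Phi_j\|_F^2=4\sum_j|z_j|^2$ for complex $z_j$. Over $\C$, left multiplication is unitarily equivalent to two copies of a $2\times2$ representation. Every singular value of $\sum_jz_j\Phi_j$ therefore has even multiplicity, and $\|\sum_jz_j\Phi_j\|\le\sqrt8$ whenever $|z_j|\le1$.

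Since the $\Phi_j$ are orthogonal matrices, $\sum_j\Phi_j\otimes\Phi_j$ has the eigenvalue $4$. Lemma~\ref{lem:test} with $R_j=\Phi_j/\sqrt8$ gives $e^{2h\lame(\Omega)}\ge\sqrt2$. Consequently,
\[
\lams(\cA)\ge\lame(\cA)\ge\frac{3\sqrt3\log2}{4\pi}-\frac14>0.03,\qquad\text{whereas }\lamq(\cA)=-\frac14 .
\]
In particular, the converse of Theorem~\ref{thm:old} is false.

\section{Conclusions}\label{sec:conc}

We have characterized the switching linear systems that admit a Hurwitz comparison matrix of some finite order, and we have identified the infimum of the associated bounds. We have also found the order of the worst-case loss relative to quadratic stability, both for expansions and, when $N\ge3$, for changes of coordinates. The constants in the lower bounds are far from optimized, so those bounds describe high-dimensional behaviour. Two questions remain open. The estimates for $\kas(n,2)$ differ by a subpolynomial factor, and we do not know whether the orders in Theorem~\ref{thm:exp}(b) are the least possible.

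\appendix

\section{Proofs}

\subsection{Preliminary lemmas}

\begin{lem}\label{lem:q}
$\lamq(\cA)\le\lame(\cA)$.
\end{lem}
\begin{proof}
Take an expansion with $\ab(\Lambda(\cB))<\mu$. After the scaling of Lemma~\ref{lem:met}(b), we have $\operatorname{Re}z^*B_iz\le|z|'\Lambda(\cB)|z|\le\mu\|z\|^2$. Let $W$ be the smallest subspace that contains the range of $D$ and is invariant under all $B_i$. Then $CW=\C^n$, and $CB_i=A_iC$ on $W$. The quotient norm $\nu(x)=\min\{\|z\|:z\in W,\ Cz=x\}$ comes from an inner product and satisfies $\nu(e^{tA_i}x)\le e^{\mu t}\nu(x)$ for $t\ge0$. Restricting $\nu^2$ to $\R^n$ gives $\lamq\le\mu$.
\end{proof}

\begin{lem}\label{lem:env}
The envelope of a real or complex tuple has the following properties.
\begin{enumerate}[(i)]
\item $G(t)\preceq K(t)$ for the kernel $K$ of any expansion.
\item $G(t+s)\preceq G(s)G(t)$, and $G$ is continuous on $[0,\infty)$.
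\item Let $P_\ell(i_1,\dots,i_\ell)=(I+hA_{i_\ell})\cdots(I+hA_{i_1})$, with $P_0=I$. For fixed $T$, we have $[P_\ell]_\pi\preceq G(\ell h)+O(h)\J$ as $h\to0$, uniformly over $\ell h\le T$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:dec}, the operation $[\cdot]_\pi$ is subadditive and satisfies $[F_1F_2]_\pi\preceq[F_1]_\pi[F_2]_\pi$. It does not increase when a variable is fixed or two variables are identified. For a function of one variable, $[F]_\pi=\max_i|F(i)|$.

(i) Write $\Phi_\bh=Ce^{h_kB_{i_k}}\cdots e^{h_1B_{i_1}}D$ and apply Lemma~\ref{lem:met}(a) to each factor. In particular, $G(t)\preceq e^{\Lambda(\cA)t}$ is finite.

(ii) Refining a partition does not decrease $[\Phi_\bh]_\pi$, because the original function is recovered by identifying variables. We may thus restrict attention to partitions of $[0,t+s]$ that contain $t$, which gives the inequality. Appending an interval of length $s$ and fixing its mode gives $G(t)\preceq|e^{-sA_1}|G(t+s)$. Together with $G(t+s)\preceq e^{\Lambda(\cA)s}G(t)$, this shows that $G$ is locally Lipschitz.

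(iii) Let $\bar A=\max_i|A_i|$, and replace the factors $I+hA_{i_j}$ by $e^{hA_{i_j}}$ one at a time. Factors of either kind satisfy $[\cdot]_\pi\preceq e^{h\bar A}$, and their difference satisfies $[\cdot]_\pi\preceq e^{h\bar A}-I-h\bar A$. The total error has norm at most $\ell e^{T\|\bar A\|}O(h^2)=O(h)$.
\end{proof}

The next lemma gives lower bounds on $\lame$. Kronecker products are used in a similar way for the $p$-radius in \cite{OPJ}.

\begin{lem}\label{lem:test}
Let $\Phi_1,\dots,\Phi_q$ be transition matrices over $[0,t]$ of a real or complex tuple $\cA$. Let $R_1,\dots,R_q$ be square matrices with $\|\sum_jz_jR_j\|\le1$ for all complex $|z_j|\le1$. Then $\rho(\sum_j\Phi_j\otimes R_j)\le e^{t\lame(\cA)}$.
\end{lem}
\begin{proof}
Take an expansion with comparison matrix $\Lambda$, and let $\Psi_j$ be its transition matrices for the same signals. Since $|\Psi_j|\preceq e^{\Lambda t}$, block $(a,b)$ of $Y=\sum_j\Psi_j\otimes R_j$ has norm at most $[e^{\Lambda t}]_{ab}$. Hence block $(a,b)$ of $Y^k$ has norm at most $[e^{k\Lambda t}]_{ab}$, and $\rho(Y)\le e^{t\ab(\Lambda)}$. The result follows from $(\sum_j\Phi_j\otimes R_j)^k=(C\otimes I)Y^k(D\otimes I)$.
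\end{proof}

\begin{lem}\label{lem:tree}
Suppose that $F_i=\sum_{\nu=1}^qf_\nu(i)H_\nu$ for $i\in\Ind$, where $H_\nu\in\C^{n\times n}$, $|f_\nu(i)|\le1$ and $q\sum_\nu H_\nu^*H_\nu\le r^2I$ with $r\ge0$. Then for each $k\ge1$ the tuple $(F_i)$ has an expansion of order $n(1+q+\dots+q^{k-1})$ with $\rho(\max_i|B_i|)\le r\,n^{1/(2k)}$.
\end{lem}
\begin{proof}
For a word $w=\nu_1\cdots\nu_j$, put $H_w=H_{\nu_1}\cdots H_{\nu_j}$, with $H_\emptyset=I$. Let $D$ stack the $H_w$ with length $|w|<k$, and let $C$ select the block $\emptyset$. Define the nonzero blocks of $B_i$ by
\[
(B_i)_{w,w\nu}=f_\nu(i)I\quad\text{if }|w|<k-1,\qquad (B_i)_{w,\emptyset}=H_wF_i\quad\text{if }|w|=k-1 .
\]
Then $CD=I$ and $DF_i=B_iD$. The matrix $L=\max_i|B_i|$ is block cyclic with respect to the $k$ word lengths. Hence $\rho(L)^k$ is the spectral radius of block $(\emptyset,\emptyset)$ of $L^k$. That block is entrywise at most $\sum_{|w|=k}|H_w|$. By induction, $\sum_{|w|=k}H_w^*H_w\le(r^2/q)^kI$, and so
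\[
\rho(L)^k\le\sum_{|w|=k}\|H_w\|_F\le q^{k/2}\Big(\sum_{|w|=k}\|H_w\|_F^2\Big)^{1/2}\le\sqrt n\,r^k .\qedhere
\]
\end{proof}

For the last lemma, let $\omega_d$ be the volume of the unit ball of $\R^d$. We use four standard facts about complex affine varieties.
\begin{enumerate}[(V1)]
\item The degrees of the irreducible components of a set defined by $M$ equations of degree at most two sum to at most $2^M$ (B\'ezout's inequality \cite{Hei}).
\item The Zariski closure of a linear image of an irreducible variety has degree at most that of the variety \cite{Hei}.
\item If $Z$ is irreducible of dimension $d$, its part in a ball of radius $\epsilon$ centred at a point of $Z$ has $2d$-dimensional volume at least $\omega_{2d}\epsilon^{2d}$ (Lelong's inequality \cite{Chi}).
\item The volume of an open part of such a $Z$ is the sum of the volumes of its projections onto the coordinate $d$-planes, counted with multiplicity (Wirtinger's formula \cite{Chi}). Each multiplicity is at most $\deg Z$ almost everywhere.
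\end{enumerate}

\begin{lem}\label{lem:tube}
Let $M=pn^2$, let $\cL$ be a complex linear subspace of $(\C^{n\times n})^p=\C^M$, and let $Z(\cL)$ be the Zariski closure of $\{V\cB V^{-1}:\cB\in\cL,\ \det V\ne0\}$. Then $\dim Z(\cL)\le n^2+\dim\cL$. If $\cX$ is standard Gaussian in $\R^M$ and $0<\epsilon\le1$, then
\[
\Pr\big\{\|\cX\|_F\le2\sqrt M,\ \dist(\cX,Z(\cL))\le\epsilon\sqrt M\big\}\le2^{9M}\epsilon^{\codim Z(\cL)} .
\]
Here dimensions are complex, and distance is measured in the Frobenius norm.
\end{lem}
\begin{proof}
The equations $\cA V=V\cB$ are $M$ quadratic equations on $\C^M\times\C^{n\times n}\times\cL$. The solutions with $\det V\ne0$ form an open subset of the solution set. This subset is a graph over $(V,\cB)$, so its closure is an irreducible component of dimension $n^2+\dim\cL$. By (V1) and (V2), $Z=Z(\cL)$ is irreducible, with dimension $d\le n^2+\dim\cL$ and degree at most $2^M$. It is also a cone.

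Let $Y=\{x\in\R^M:\|x\|\le2,\ \dist(x,Z)\le\epsilon\}$. Take a maximal $4\epsilon$-separated subset $x_1,\dots,x_q$ of $Y$, and choose $z_j\in Z$ with $\|z_j-x_j\|\le\epsilon$. The open balls of radius $\epsilon$ about the $z_j$ are disjoint. They lie in
\[
\{z:\ \|\operatorname{Re}z\|<4,\ \|\operatorname{Im}z\|<2\epsilon\},
\]
whose projection onto a coordinate $d$-plane has volume $\omega_d^2(8\epsilon)^d$. By (V3) and (V4),
\[
q\,\omega_{2d}\,\epsilon^{2d}\le\binom Md2^M\omega_d^2(8\epsilon)^d .
\]
A product of two unit balls lies in a ball of radius $\sqrt2$, so $\omega_d^2\le2^d\omega_{2d}$. Hence $q\le2^{6M}\epsilon^{-d}$.

The set $Y$ is covered by $q$ real balls of radius $4\epsilon$. The density of $\cX/\sqrt M$ is at most $(M/2\pi)^{M/2}$, and $\omega_M\le(2\pi e/M)^{M/2}$. Each ball thus has probability at most $(4\sqrt e\,\epsilon)^M\le(8\epsilon)^M$. Multiplying by $q$ gives the result.
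\end{proof}

We also use two Gaussian tail bounds \cite{DS}. A standard Gaussian vector in $\R^M$ has norm greater than $2\sqrt M$ with probability at most $e^{-M/2}$. A standard Gaussian matrix $X\in\R^{n\times n}$ satisfies
\begin{equation}\label{eq:gauss}
\Pr\{\|X\|>3\sqrt n\}\le e^{-n/2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rig}}

We show that a tuple violating the conclusion lies near one of a limited number of varieties of large codimension. Throughout, $n$ is sufficiently large, $M=pn^2$ and $\cX=(X_1,\dots,X_p)$. Let $b=\lceil\sqrt{\log n}\,\rceil$, and put
\[
(L,\gamma)=\begin{cases}(1,\ 1/8)&\text{if }p=3,\\ (n^{4/b},\ 1/(300b))&\text{if }p=2,\end{cases}
\qquad\epsilon=2^{-44/\gamma},\qquad\eta=\frac{\epsilon\sqrt\gamma}{2L}.
\]
Then $\eta_p\le\eta\le1$ if $c$ is small enough.

\emph{Step 1: exceptional events.} Fix a $1/4$-net of the unitary group in the spectral norm, consisting of at most $9^{2n^2}$ unitary matrices. It exists by the usual volume argument in $\R^{2n^2}$. For a set $\cP$ of index pairs, let $\Pi_\cP$ be the projection of $\C^{n\times n}$ that keeps the entries in $\cP$ and sets the others to zero. Consider the subspaces
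\begin{equation}\label{eq:L}
\cL=\cL'+\{U_0\Pi_\cP(Y)U_0^*:\ Y\in\C^{n\times n}\}^p ,
\end{equation}
where $\cL'$ is a coordinate subspace of $\C^M$ and $U_0$ belongs to the net. There are at most $2^M2^{n^2}9^{2n^2}\le2^{5M}$ of them.

For $p=2$ we need one more subspace. Let $k=\lfloor9n/20\rfloor$, and let $\cL_0$ consist of the pairs whose lower left $k\times k$ corners vanish. It has codimension $2k^2$. It is invariant under conjugation by the invertible block upper triangular matrices with block sizes $(k,n-2k,k)$, which form a group of dimension $n^2-k^2-2k(n-2k)$. Every fibre of the map $(V,\cB)\mapsto V\cB V^{-1}$, $\cB\in\cL_0$, has at least this dimension. Therefore
\[
\codim Z(\cL_0)\ge2k^2-k^2-2k(n-2k)=k(5k-2n)\ge n^2/10 .
\]

With probability at least $1-3e^{-n^2}$, all of the following hold:
\begin{enumerate}[(E1)]
\item $\|\cX\|_F\le2\sqrt M$;
\item $\dist(\cX,Z(\cL))>\epsilon\sqrt M$ for every $\cL$ in \eqref{eq:L} with $\codim Z(\cL)\ge\gamma n^2$;
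\item if $p=2$, then $\dist(\cX,Z(\cL_0))>1$.
\end{enumerate}
Indeed, (E1) fails with probability at most $e^{-n^2}$. By Lemma~\ref{lem:tube}, the probability that (E1) holds and (E2) fails is at most $2^{14M}\epsilon^{\gamma n^2}\le2^{-2n^2}$. For (E3), the same lemma with $1/n$ in place of $\epsilon$ gives the bound $2^{18n^2}n^{-n^2/10}\le e^{-n^2}$.

Assume (E1)--(E3), and suppose that $\cB=V^{-1}\cX V$ satisfies $\sum_l\|B_l\|_\off\le\eta n^2$ for some $V$. We derive a contradiction.

\emph{Step 2: approximation by a variety.} Write $B_l=S_l+R_l$, where $S_l$ contains the diagonal of $B_l$ and its off-diagonal entries of modulus greater than $\eta/\gamma$. The whole tuple has at most $\gamma n^2$ entries of the latter kind. Hence $(S_l)$ lies in a coordinate subspace $\cL'$ of dimension at most $pn+\gamma n^2$, and
\[
\sum_l\|R_l\|_F^2\le(\eta/\gamma)\,\eta n^2 .
\]

Let $V=Q\Sigma U^*$ be a singular value decomposition, with singular values $s_1\ge\dots\ge s_n>0$. For any matrix $Y$,
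\begin{equation}\label{eq:conj}
V(UYU^*)V^{-1}=Q(\Sigma Y\Sigma^{-1})Q^*,\qquad(\Sigma Y\Sigma^{-1})_{ij}=(s_i/s_j)Y_{ij}.
\end{equation}
Let $\cP=\{(i,j):s_i>Ls_j\}$, and choose $U_0$ in the net with $\|U-U_0\|\le1/4$. Consider the linear map
\[
\Theta(Y)=U_0\Pi_\cP(Y)U_0^*+U\big(Y-\Pi_\cP(Y)\big)U^* .
\]
It satisfies $\|\Theta(Y)-UYU^*\|_F\le\frac12\|Y\|_F$, and is therefore invertible. Thus $R_l=\Theta(Y_l)$ with $\|Y_l\|_F\le2\|R_l\|_F$, and
\[
X_l=V\big(S_l+U_0\Pi_\cP(Y_l)U_0^*\big)V^{-1}+VU\big(Y_l-\Pi_\cP(Y_l)\big)U^*V^{-1}.
\]
The first terms form a point of $Z(\cL)$, with $\cL$ as in \eqref{eq:L}. By \eqref{eq:conj}, the second term has Frobenius norm at most $L\|Y_l\|_F$. It follows that
\begin{gather}
\dist(\cX,Z(\cL))\le2L\eta n/\sqrt\gamma=\epsilon n\le\epsilon\sqrt M,\label{eq:near}\\
\codim Z(\cL)\ge(p-1-\gamma)n^2-pn-p\,\#\cP .\label{eq:codim}
\end{gather}

\emph{Step 3: three matrices.} The set $\cP$ is disjoint from its transpose, so $\#\cP\le n^2/2$. By \eqref{eq:codim}, $\codim Z(\cL)\ge3n^2/8-3n\ge\gamma n^2$. Then \eqref{eq:near} contradicts (E2).

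\emph{Step 4: two matrices.} We first show that
\begin{equation}\label{eq:mid}
s_k<n^4s_{n-k+1}.
\end{equation}
By (E1), the eigenvalues of $B_l$ have modulus at most $3n$. The radii of its Gershgorin discs sum to at most $n^2$, and each connected component of their union contains an eigenvalue. Hence the diagonal entries of $B_l$ have modulus at most $3n+2n^2$, and $\|\cB\|_F\le n^4$. If \eqref{eq:mid} failed, then \eqref{eq:conj} with $Y=U^*B_lU$ would show that the lower left $k\times k$ corners of $Q^*\cX Q$ have joint Frobenius norm at most $1$. This contradicts (E3).

Since $n^4=L^b$, \eqref{eq:mid} allows us to divide the indices $k+1,\dots,n-k$ into $b$ classes, within each of which the singular values differ by a factor of at most $L$. There are at least $n/10$ such indices. By the Cauchy--Schwarz inequality, at least $n^2/(100b)=3\gamma n^2$ ordered pairs have both indices in the same class. These pairs belong neither to $\cP$ nor to its transpose, so $2\,\#\cP\le(1-3\gamma)n^2$. By \eqref{eq:codim}, $\codim Z(\cL)\ge2\gamma n^2-2n\ge\gamma n^2$. Again \eqref{eq:near} contradicts (E2). \qed

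\subsection{Proof of Theorem~\ref{thm:sim}}

\emph{Upper bounds.} The choice $V=I$ gives $\max_i|E_i|\preceq\J$, so $\kas\le n$. For $n\ge3$, let $V$ be a Haar distributed unitary matrix with columns $v_a$. Given $v_b$, the column $v_a$ with $a\ne b$ is uniform on the unit sphere of $v_b^\perp$. Hence $\Pr\{|v_a^*E_iv_b|^2>s\}\le e^{-(n-2)s}$. A union bound and integration give
\[
\mathbb E\max_i|v_a^*E_iv_b|^2\le\frac{1+\log N}{n-2}.
\]
Summing over $a\neq b$, we find a $V$ for which the off-diagonal part of $\max_i|V^*E_iV|$ has squared Frobenius norm at most $2n(1+\log N)$. Thus $\kas\le1+\sqrt{2n(1+\log N)}$.

\emph{Lower bounds.} The tuple $E_i=I$ gives the value $1$ in each of (a)--(c). Since $\max\{1,x-1\}\ge x/2$, it suffices to prove the bounds for large $n$ and up to an additive term $-1$.

Let $\|E_i\|\le1$. Let $\bar M$ be either the maximum or the mean of the matrices $\Met(V^{-1}E_iV)$, and let $\mu>\ab(\bar M)$. Replacing $V$ by $VS$, with $S>0$ diagonal, replaces $\bar M$ by $S^{-1}\bar MS$. By Lemma~\ref{lem:met}(b), we may thus assume that $\mathbf1'\bar M\mathbf1\le\mu n$. Since $\tr\Met(V^{-1}E_iV)=\tr E_i\ge-n$, we obtain
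\begin{equation}\label{eq:offb}
\|\bar M\|_\off=\mathbf1'\bar M\mathbf1-\tr\bar M\le(\mu+1)n .
\end{equation}

By Theorem~\ref{thm:rig} and \eqref{eq:gauss}, there are $X_1,\dots,X_p$ that satisfy the conclusion of that theorem and have norm at most $3\sqrt n$. Take $E_l=X_l/(3\sqrt n)$, and let $\bar M$ be the mean. Then $\|\bar M\|_\off\ge\eta_pn^{3/2}/9$ for every $V$, and \eqref{eq:offb} gives $\ab(\bar M)\ge\eta_p\sqrt n/9-1$. This proves (c). The maximum dominates the mean, and modes may be repeated, so it also proves (b), and (a) for $3\le N<8$.

For $N\ge8$, let $k=\min\{\lfloor\log_8N\rfloor,\lfloor n/10\rfloor\}$. Take $3k$ independent standard Gaussian matrices $X_l$, grouped into $k$ triples. Define $8^k\le N$ modes by
\[
E_\xi=\frac1{3\sqrt{3kn}}\sum_{l=1}^{3k}\xi_lX_l,\qquad\xi\in\{-1,1\}^{3k}.
\]
With probability at least $1-8^ke^{-n/2}-3ke^{-n^2}>0$, all $E_\xi$ have norm at most one and every triple satisfies the conclusion of Theorem~\ref{thm:rig}. For complex numbers $z_l$, separating real and imaginary parts shows that $\max_\xi|\sum_l\xi_lz_l|\ge\frac12\sum_l|z_l|$. Hence, for every $V$,
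\[
\|\Lambda(V^{-1}\cE V)\|_\off\ge\frac1{6\sqrt{3kn}}\sum_{l=1}^{3k}\|V^{-1}X_lV\|_\off\ge\frac{\eta_3\,n\sqrt{kn}}{6\sqrt3}.
\]
By \eqref{eq:offb}, $\lams(\cE)\ge\eta_3\sqrt{kn}/(6\sqrt3)-1$, which completes the proof of (a). \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

By Lemma~\ref{lem:env}(ii) and subadditivity, the limit $\lambda_G=\lim_{t\to\infty}t^{-1}\log\|G(t)\|$ exists and equals the infimum over $t>0$. It is finite because $G(t)\succeq|e^{tA_1}|$, and it is negative if and only if $G(t)\to0$. Lemma~\ref{lem:env}(i) gives $K\succeq G$ and $\lambda_G\le\lame$. We construct the expansion in (b) for every $\mu>\lambda_G$. This also proves that $\lame=\lambda_G$.

\emph{Step 1: discretization.} Replacing $\cA$ by $\cA-\mu I$, we may assume that $\mu=0$, so that $G(t)\to0$. Let $\bar g=1+\sup_t\|G(t)\|$. Fix $0<\delta<1$, and choose $T>0$ with $\|G(T)\|<\delta$. For an integer $p\ge2$, put $h=T/p$ and $g_\ell=[P_\ell]_\pi$, with $P_\ell$ as in Lemma~\ref{lem:env}(iii). For large $p$, that lemma gives $\|g_p\|\le\delta$ and
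\[
g_\ell\preceq G(\ell h)+\delta\J,\qquad\|g_\ell\|\le\bar g\qquad(0\le\ell\le p).
\]
Consequently, if $k=qp+\ell$ with $0\le\ell<p$, then
\begin{equation}\label{eq:gk}
g_\ell\,g_p^{\,q}\preceq G(kh)+\bar g\delta\J .
\end{equation}
For $q=0$ this follows from the entrywise bound on $g_\ell$. For $q\ge1$ the left-hand side has norm at most $\bar g\delta$.

\emph{Step 2: construction.} We build a weighted directed graph, starting from $n$ vertices called hubs and $n$ vertices called sinks. For each $1\le\ell\le p$ and each pair $(a,b)$, take an optimal decomposition \eqref{eq:dec} of entry $(a,b)$ of $P_\ell$, using a single term if $\ell=1$. For each term $\nu$, add a path with $\ell$ edges and new interior vertices. The path starts at hub $b$. It ends at sink $a$ if $\ell<p$, and at hub $a$ if $\ell=p$. In mode $i$, its successive edges have weights
\[
c_\nu f_{\nu1}(i),\ f_{\nu2}(i),\ \dots,\ f_{\nu\ell}(i).
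\]
Let $Y_i$ be the matrix whose entry $(v,u)$ is the weight in mode $i$ of the edge from $u$ to $v$, or zero if there is no such edge. Define $L$ in the same way, with weights $|c_\nu|,1,\dots,1$. Then $|Y_i|\preceq L$. Let $D$ place the $b$-th coordinate of a vector at hub $b$, and let row $a$ of $C$ add the values at hub $a$ and sink $a$.

No edge leaves a sink. A walk of length $k=qp+\ell$ from a hub to a hub or sink therefore consists of $q$ paths of length $p$, followed by one path of length $\ell$ if $\ell>0$. Summing over these walks gives
\begin{equation}\label{eq:walk}
CY_{i_k}\cdots Y_{i_1}D=(I+hA_{i_k})\cdots(I+hA_{i_1}),\qquad CL^kD=g_\ell\,g_p^{\,q}.
\end{equation}
The sinks and the interior vertices of the shorter paths lie on no cycle. On the remaining vertices, $L$ is block cyclic with $p$ blocks, and the hub block of $L^p$ is $g_p$. Hence $\rho(L)^p=\rho(g_p)<1$.

\emph{Step 3: continuous time.} Put $B_i=(Y_i-I)/h$. Expanding products and using \eqref{eq:walk} shows that $(C,\cB,D)$ is an expansion of $\cA$. It is Hurwitz because $\Lambda(\cB)\preceq(L-I)/h$. Since $C,D\succeq0$, \eqref{eq:gk} and \eqref{eq:walk} give
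\[
K(t)\preceq\sum_{k\ge0}e^{-t/h}\frac{(t/h)^k}{k!}\,CL^kD\preceq\mathbb E\,G(h\zeta)+\bar g\delta\J,
\]
where $\zeta$ is a Poisson variable with mean $t/h$. The variable $h\zeta$ has mean $t$ and variance $th$. As $G$ is bounded and continuous, Chebyshev's inequality shows that $\mathbb E\,G(h\zeta)\to G(t)$ uniformly on bounded intervals as $h\to0$. Moreover, $\Pr\{h\zeta<t/2\}\le4h/t$ and $G$ vanishes at infinity, so the convergence is uniform on $[0,\infty)$. Choosing $\delta<\epsilon/(2\bar g)$ and then $p$ large proves (b).

\emph{Step 4: the spectral formula and part (c).} Let $\beta$ be the double supremum in (a). Tensor products of admissible arrays are admissible, so $\cS_s\cS_t\subset\cS_{s+t}$. For $X\in\cS_t$, \eqref{eq:dual} gives $|X^k|\preceq G(kt)$. Hence $\beta\le\lame$.

The set $\cS_T$ is bounded, and each product of $k$ of its members has spectral radius at most $e^{k\beta T}$. By the Berger--Wang theorem \cite{BW}, its joint spectral radius is at most $e^{\beta T}$. For any $r>e^{\beta T}$, there is therefore a norm on $\C^n$ in which every member of $\cS_T$ has operator norm at most $r$ \cite{RS}. Choose unit vectors in this norm as the columns of $V$, so as to maximize $|\det V|$. By Cramer's rule, the rows of $V^{-1}$ have dual norm at most one. Thus $|V^{-1}XV|\preceq r\J$ for all $X\in\cS_T$, and \eqref{eq:dual} gives $\rho(G_V(T))\le nr$.

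On the other hand, $\lame$ is invariant under similarity, and $G_V(kT)\preceq G_V(T)^k$ for every $V$. The identity $\lame=\lambda_G$, applied to $V^{-1}\cA V$, gives $T\lame\le\log\rho(G_V(T))$. Altogether,
\[
\lame\le\inf_V\frac{\log\rho(G_V(T))}T\le\beta+\frac{\log n}T\le\lame+\frac{\log n}T .
\]
This proves (c), and letting $T\to\infty$ gives $\beta=\lame$. \qed

\subsection{Proof of Corollary~\ref{cor:ub}}

For a Hurwitz expansion with comparison matrix $\Lambda$, put $\Gamma_K=\int_0^\infty K(t)\,dt=|C|(-\Lambda^{-1})|D|$. By Theorem~\ref{thm:conv}(b) with $\lame<\mu<0$, we always have $\Gamma_K\succeq\Gamma$, and $\Gamma_K$ can be made arbitrarily close to $\Gamma$.

For $\Lambda$ Metzler and $F\succeq0$, the matrix $\Lambda+F$ is Hurwitz if and only if $\Lambda$ is Hurwitz and $\rho(-\Lambda^{-1}F)<1$ \cite[Lemma~2]{HS}. For $F=|D|\bar F|C|$, this spectral radius equals $\rho(\Gamma_K\bar F)$. The equivalence and the statement about the infimum now follow from the monotonicity and continuity of the spectral radius and of the Neumann series.

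Since $G$ dominates the transition matrices, \eqref{eq:bound} holds with $G$ in place of $K$. Hence $y_T=\max_{-\bar\tau\le t\le T}|x(t)|$ satisfies $y_T\preceq v+\Gamma\bar Fy_T$ for a vector $v$ independent of $T$. As $(I-\Gamma\bar F)^{-1}\succeq0$, the solution is bounded. Taking upper limits in the same integral inequality shows that $y=\limsup_{t\to\infty}|x(t)|$ satisfies $y\preceq\Gamma(\bar Fy+\bar w)$. This gives \eqref{eq:ub}. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}

(b) Let $f_\nu(j)=e^{2\pi\mathbf i\nu j/N}$ and $H_\nu=N^{-1}\sum_j\overline{f_\nu(j)}E_j$ for $\nu\in\Ind$. Fourier inversion and Parseval's identity give $E_j=\sum_\nu f_\nu(j)H_\nu$ and $N\sum_\nu H_\nu^*H_\nu=\sum_jE_j'E_j\le NI$. Apply Lemma~\ref{lem:tree}.

(c) After a change of coordinates, we may assume that $P=I$. Put $\Delta_j=A_j-A_0$. For $0<h<1/\alpha$ and $\xi\in\{-1,1\}^N$, define
\[
f_\xi(j)=\sqrt{1-\alpha h}+\mathbf i\,\xi_j\sqrt{\alpha h},\qquad
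H_\xi=2^{-N}\Big(\frac{I+hA_0}{\sqrt{1-\alpha h}}-\mathbf i\sqrt{\frac h\alpha}\sum_j\xi_j\Delta_j\Big).
\]
Then $|f_\xi(j)|=1$ and $\sum_\xi f_\xi(j)H_\xi=I+hA_j$. Also,
\[
2^N\sum_\xi H_\xi^*H_\xi=I+h\Big(A_0'+A_0+\alpha I+\alpha^{-1}\sum_j\Delta_j'\Delta_j\Big)+O(h^2).
\]
By \eqref{eq:lmi}, for small $h$ this is at most $r^2I$ with $r<1$. Lemma~\ref{lem:tree} with large $k$ gives $\lame(I+h\cA)<1$, that is, $\lame(\cA)<0$.

(a) Letting $k\to\infty$ in (b) gives $\kae\le\sqrt N$. For the other upper bound, let $\xi$ be uniform on $\{-1,1\}^n$. For real $x$ we have $\mathbb E(\xi'x)^2=\|x\|^2$ and $\mathbb E(\xi'x)^4\le3\|x\|^4$. H\"older's inequality gives $\mathbb E|\xi'x|\ge\|x\|/\sqrt3$. By duality, each $y\in\R^n$ equals $\mathbb E[b(\xi)\xi]$ for a function $b$ with $|b|\le\sqrt3\|y\|$. Let the rows of $D$ be all $2^n$ sign vectors. The rows of $DE_i$ have norm at most $\sqrt n$, so $DE_i=B_iD$ with $|B_i|\preceq2^{-n}\sqrt{3n}\,\J$. Taking $C=2^{-n}D'$ gives $\kae\le\sqrt{3n}$.

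For the lower bound we may assume that $n$ is large, since $\kae\ge1$. Let $q=\lfloor\min\{n,N\}/2\rfloor$. Take independent standard Gaussian matrices $X_1,\dots,X_q$, and put $E_j=(X_j+X_j')/(6\sqrt n)$. By \eqref{eq:gauss}, except with probability $(q+2^q)e^{-n/2}$, we have $\|E_j\|\le1$ for all $j$ and $\|\sum_j\xi_jE_j\|\le\sqrt q$ for all signs $\xi_j$. The variable $9n\tr E_j^2$ is chi-square with $n(n+1)/2$ degrees of freedom. By Chebyshev's inequality, $\tr E_j^2\ge n/36$ for all $j$, except with probability $O(1/n)$. Fix matrices with all these properties. By convexity, $\|\sum_jz_jE_j\|\le2\sqrt q$ for all complex $|z_j|\le1$.

Let $\cE$ consist of the $2q\le N$ modes $\pm E_j$. Lemma~\ref{lem:test} applies with $\Phi_{j,\pm}=e^{\pm tE_j}$ and $R_{j,\pm}=\pm E_j/(4\sqrt q)$. The resulting matrix $(2\sqrt q)^{-1}\sum_j\sinh(tE_j)\otimes E_j$ is symmetric. Its Rayleigh quotient at $\sum_ae_a\otimes e_a$, where $e_a$ are the standard basis vectors, gives
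\[
e^{t\lame(\cE)}\ge\frac1{2n\sqrt q}\sum_j\tr\big(E_j\sinh(tE_j)\big)\ge\frac{t\sqrt q}{72}.
\]
Taking $t=72e/\sqrt q$ yields $\lame(\cE)\ge\sqrt q/(72e)$. \qed

\subsection{Proof of Theorem~\ref{thm:skew}}

Commuting skew-symmetric matrices are diagonalized by a common unitary matrix, and the resulting comparison matrix is zero. Hence $\lams=0$ in that case.

Suppose that the $\Omega_i$ do not commute. The space $\C^n$ is an orthogonal sum of minimal common invariant subspaces, at least one of which has dimension two or more. Let the columns of $Q$ be an orthonormal basis of such a subspace. Any expansion $(C,\cB,D)$ of $\Omega$ gives the expansion $(Q^*C,\cB,DQ)$ of $Q^*\Omega Q$. It therefore suffices to treat skew-Hermitian matrices $\Omega_i$ with no common eigenvector.

We claim that no unit vector $y$ satisfies $\Phi y\in\C e^{\Omega_1}y$ for every transition matrix $\Phi$ over $[0,1]$. Suppose that $y$ does, and put $y(s)=e^{s\Omega_1}y$. Using mode $i$ on $[s,s+h]$ and mode $1$ elsewhere gives $e^{-h\Omega_1}e^{h\Omega_i}y(s)\in\C y(s)$. Differentiating at $h=0$ shows that $y(s)$ is an eigenvector of $\Omega_i-\Omega_1$ for $0\le s<1$. Its eigenvalue is continuous in $s$ and lies in a finite set, so it is constant. Thus each $\Omega_i-\Omega_1$ acts as a scalar on the span of these vectors. That span is invariant under $\Omega_1$, so it contains a common eigenvector. This contradiction proves the claim.

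By compactness of the unit sphere, there are finitely many transition matrices $\Phi_1=e^{\Omega_1},\Phi_2,\dots,\Phi_q$ over $[0,1]$ such that no unit vector $y$ makes all the $\Phi_jy$ parallel. These matrices are unitary, so
\[
\beta\dfn\max_{\|x\|=\|y\|=1}\sum_{j=1}^q|x^*\Phi_jy|<q .
\]
Lemma~\ref{lem:test} applies with $R_j=\overline{\Phi_j}/\beta$. The matrix $\sum_j\Phi_j\otimes\overline{\Phi_j}$ has the eigenvector $\sum_ae_a\otimes e_a$ with eigenvalue $q$. Hence $\lame(\Omega)\ge\log(q/\beta)>0$. \qed

\end{document}
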